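\documentclass[aps,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{{\rm i}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Current histories in the Dyson gas:\\ a Gaussian phase and a dynamical phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the entire history of the current in a Dyson gas of $N$ particles at equilibrium on a ring, for any $\beta>0$ and on time scales $1\ll T\ll N$. We prove that the space-time height profile obeys a large deviation principle governed by the action of the macroscopic fluctuation theory. We then show that the cost of a current history, recorded at rest or in uniform motion, is at least its logarithmic energy in the time variable. Equality holds if and only if the Cauchy transform of the current omits an explicit subset of the real axis. As a consequence, the scaled cumulant generating function of the current through the origin, integrated against a smooth compactly supported weight, is exactly quadratic up to an explicit critical fugacity and strictly smaller beyond it. Under a non-degeneracy condition on the weight, this transition is of fourth order.
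\end{abstract}
\maketitle

\section{Introduction}

Large deviations of the current are a basic probe of interacting particle systems. The macroscopic fluctuation theory (MFT) reduces their calculation to a nonlinear variational problem \cite{MFT}. This problem has been solved for the total current in a few diffusive gases \cite{DG,MMS}, and its minimizers may undergo dynamical phase transitions \cite{BD}. Much less is known about the joint statistics of the current at many times; see \cite{CSJS} for recent work on diffusive systems.

The Dyson gas \cite{Dyson}, made of Brownian particles with logarithmic repulsion, is the simplest long-range system in which to ask these questions. Spohn \cite{Spohn87,Spohn98} described its Gaussian fluctuations and found the logarithmic growth of the variance of a tagged particle. Osada and Suzuki \cite{OS} recently proved a central limit theorem for the current in the infinite gas at $\beta=2$. Dandekar, Krapivsky and Mallick \cite{DKM} derived an MFT for the Dyson gas from a formal path integral, in the regime $1\ll T\ll N$ where $T$ is the observation time. They studied the total current at a single time, perturbatively in the fugacity. Their work is our starting point.

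The underlying action goes back to Matytsin \cite{Matytsin}. It is known to govern large deviations on the global scale, where all $N$ particles take part in the fluctuation, through the work of Guionnet and Zeitouni \cite{GZ}; see also \cite{G04,GH}. These theorems measure probabilities at speed $N^2$. They do not resolve the regime of Ref.~\cite{DKM}, where the speed is $T^2\ll N^2$. Large deviations of the number of particles in an interval of the infinite gas, at one fixed time, were obtained by Holcomb and Valk\'o \cite{HV}.

We prove three results for the equilibrium gas on a ring. They hold for every $\beta>0$ whenever $T\to\infty$ and $N/T\to\infty$. First, the MFT is exact: the height profile obeys a large deviation principle (LDP) in the topology of locally uniform convergence (Theorem~\ref{th:ldp}). Second, although the MFT is nonlinear, the cost of a current history is \emph{exactly quadratic} on a large set of histories, which we characterize completely, and is strictly larger elsewhere (Theorem~\ref{th:history}). The quadratic form is the static energy of the gas, with time in place of space and current in place of density. Third, the cumulant generating function (CGF) of a smoothly weighted current is singular at an explicit fugacity. For non-degenerate weights the singularity is of fourth order (Theorem~\ref{th:cgf}).

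The last two results have a familiar static analogue. The cost of a density profile is quadratic, and the positivity of the density causes the third-order Gross--Witten transition \cite{GW}. Transitions in the counting statistics of free fermions are discussed in \cite{PPGA}, and analytic functions of time play a central role in free-fermion transport \cite{ILL}. In the static problem, however, the quadratic form can be read off the Gibbs measure. For the current it appears only after a two-dimensional nonlinear problem has been solved.

In Sec.~\ref{sec:def} we define the model. Section~\ref{sec:hydro} states the LDP and the properties of the action that we need. In Sec.~\ref{sec:current} we decompose the action, solve the complex Burgers equation with space as the evolution variable, and compute the CGF. Section~\ref{sec:concl} lists what remains open. The two halves of the LDP and the order of the transition are proved in the appendices.

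\section{Dyson Gas}
\label{sec:def}

We place $N$ particles on a ring of length $N$. We choose units in which the interaction strength is one, so that the diffusion coefficient is $1/\beta$. In the microscopic time $s$,
\begin{equation}
dx_i=b_i(\mathbf x)\,ds+\sqrt{2/\beta}\;dB_i,\qquad
b_i(\mathbf x)=\sum_{j\ne i}k(x_i-x_j),\qquad k(z)=\frac{\pi}{N}\cot\frac{\pi z}{N}.
\label{sde}
\end{equation}
We use two known facts. For every $\beta>0$, Eq.~\eqref{sde} has a unique strong solution with $x_1\le\dots\le x_N\le x_1+N$, and its drift is locally integrable in time \cite{CL}. This solution is a gradient diffusion in a convex potential, and on the ring it is reversible with respect to the circular $\beta$-ensemble, whose density is proportional to $\prod_{i<j}|\sin(\pi(x_j-x_i)/N)|^\beta$ \cite{CL,ASZ}. For $\beta<1$ particles do meet, but labeling them by their order does not affect the current.

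Throughout, the process is stationary and defined for all $s\in\R$. This is the annealed setting. We put $x_{i+N}=x_i+N$ and $n(x,s)=\max\{i:x_i(s)\le x\}$, and define the rescaled height
\begin{equation}
h_T(x,t)=x-\frac{n(Tx,Tt)-n(0,0)}{T}.
\end{equation}
The density and the current associated with a height $h$ are
\begin{equation}
q=1-\partial_xh,\qquad j=\partial_th .
\end{equation}
For an observer moving with a fixed velocity $u\in\R$, we define the current history
\begin{equation}
J_T(t)=h_T(ut,t),\qquad t\in\R .
\end{equation}
The net number of particles that pass the observer from left to right between times $0$ and $Tt$ is $T[J_T(t)-ut]$.

All limits are taken at fixed $\beta$, with
\begin{equation}
T\to\infty,\qquad N/T\to\infty .
\label{regime}
\end{equation}
There is no upper bound on the growth of $N$. We write $\Cp$ for the open upper half-plane and $\Hil g(t)=\pi^{-1}\,{\rm p.v.}\!\int g(t')\,dt'/(t-t')$ for the Hilbert transform. Positive constants $c,C$ do not depend on $T$ or $N$.

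\section{Continuous description}
\label{sec:hydro}

\subsection{The large deviation principle}

Let $\mathcal X$ be the set of locally bounded measurable functions $h$ on $\R^2$ with three properties: $h(0,0)=0$; the function $x-h(x,t)$ is nondecreasing and right-continuous in $x$; and $\langle h(t),\phi\rangle=\int h(x,t)\phi(x)\,dx$ is continuous in $t$ for every $\phi\in C_c^\infty(\R)$. We give $\mathcal X$ the topology of uniform convergence on compact sets. Whenever we modify a height or a history, we tacitly subtract its value at the origin.

The action is
\begin{equation}
S(h)=\iint \ell\,dx\,dt,\qquad \ell=\frac{j^2}{4q}+e(q),\qquad e(q)=\frac{\pi^2}{12}(q-1)^2(q+2).
\label{action}
\end{equation}
We set $S=\infty$ unless $\nabla h$ is locally integrable. At $q=0$ the ratio $j^2/q$ is $0$ if $j=0$ and $\infty$ otherwise. Then $\ell$ is a convex, lower semicontinuous function of $\nabla h$.

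\begin{theorem}
\label{th:ldp}
Let $\beta>0$. In the limit \eqref{regime}, the height $h_T$ of the stationary gas obeys an LDP on $\mathcal X$ with speed $\beta T^2$ and rate $S$. That is, the sets $\{S\le M\}$ are compact, and for every event $\{h_T\in\mathcal A\}$,
\begin{equation*}
-\inf_{{\rm int}\,\mathcal A}S\le\liminf\frac{\log\Prob(h_T\in\mathcal A)}{\beta T^2}\le
\limsup\frac{\log\Prob(h_T\in\mathcal A)}{\beta T^2}\le-\inf_{\overline{\mathcal A}}S .
\end{equation*}
\end{theorem}

The proof occupies Appendices~\ref{app:upper} and \ref{app:lower}. By the contraction principle \cite{DZ}, the history $J_T$ obeys an LDP for locally uniform convergence, with rate
\begin{equation}
I_u(J)=\min\{S(h):\ h(ut,t)=J(t)\ \text{for all }t\}.
\label{Iu}
\end{equation}
This rate also has compact level sets. The joint LDP for the current at any finite set of times follows by a further contraction.

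\subsection{Profiles of finite action}

Young's inequality gives
\begin{equation}
\ell\ge c\min\big(|\nabla h|^2,|\nabla h|^{3/2}\big),\qquad q^3+|j|^{3/2}\le C(1+\ell).
\label{coercive}
\end{equation}
We call $h\in\mathcal X$ \emph{regular} if $S(h)<\infty$, $h$ is smooth, and all its derivatives of order at least one belong to $L^2\cap L^\infty$.

\begin{lemma}
\label{lem:reg}
If $S(h)<\infty$, then $h$ is continuous. Its convolutions $h^\eta$ with a smooth compactly supported approximate identity are regular, satisfy $S(h^\eta)\le S(h)$, and converge to $h$ in $\mathcal X$.
\end{lemma}

\begin{proof}
Suppose that $q(\cdot,t_0)$ gives mass $m$ to a point $x_0$. Let $B_r$ be the box $|x-x_0|\le r$, $|t-t_0|\le r^2$, and let $\phi_r$ be a cutoff of width $r$ equal to one at $x_0$. The function $\langle q(t),\phi_r\rangle$ is continuous and has derivative $\langle j(t),\phi_r'\rangle$. Comparing its value at $t_0$ with its time average, we get
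\begin{equation*}
m\le \frac{C}{r^2}\iint_{B_r}q+\frac Cr\iint_{B_r}|j|\le C\|q\|_{L^3(B_r)}+C\|j\|_{L^{3/2}(B_r)} .
\end{equation*}
The right-hand side tends to zero with $r$, so $h$ is continuous in $x$ at every time. The monotone function $x-h$ lies between its smooth averages just to the left and just to the right of $x$, and these averages are continuous in time. Hence $h$ is jointly continuous. The other claims follow from Jensen's inequality and from $\nabla h\in L^2+L^{3/2}$.
\end{proof}

\section{Large deviations of the current history}
\label{sec:current}

\subsection{The Gaussian phase}

Define
\begin{equation}
Q(J)=\frac14\iint\left(\frac{J(t)-J(t')}{t-t'}\right)^2dt\,dt'=\frac14\int|\omega|\,|\widehat J(\omega)|^2\,d\omega ,
\label{Q}
\end{equation}
where $\widehat J(\omega)=\int e^{-\ii\omega t}J(t)\,dt$. This is a multiple of the squared $\dot H^{1/2}$ norm. For smooth compactly supported $J$ it equals the logarithmic energy $-\frac12\iint\log|t-t'|\,\dot J(t)\dot J(t')\,dt\,dt'$.

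If $Q(J)<\infty$, then $J(t)/(1+t^2)$ is integrable, and we can introduce the Cauchy transform of the current,
\begin{equation}
G_J(\tau)=\int\frac{J(t)\,dt}{(t-\tau)^2}-\ii\pi u,\qquad \tau\in\Cp .
\label{GJ}
\end{equation}
For smooth $J$ with $\dot J\in L^2$, its boundary value is $-\pi\Hil\dot J+\ii\pi(\dot J-u)$. Plancherel's theorem gives
\begin{equation}
Q(J)=\frac1{2\pi}\int_{\Cp}|G_J+\ii\pi u|^2\,d^2\tau .
\label{bergman}
\end{equation}

\begin{theorem}
\label{th:history}
Let $u\in\R$ and let $J$ be continuous with $J(0)=0$. Then $I_u(J)\ge Q(J)$. If $Q(J)<\infty$, then $I_u(J)=Q(J)$ if and only if $G_J$ takes no value in the set
\begin{equation}
E_u=\{y\in\R:\ 2|y|\ge\pi^2-u^2\}.
\end{equation}
\end{theorem}

We call the set of histories with $I_u=Q<\infty$ the Gaussian phase. Three examples show its size.

(i) For $u=0$ it contains every smooth $J$ with $Q(J)<\infty$, $\dot J\in L^2$ and $|\Hil\dot J|\le\pi/2$.

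(ii) The pulse $J(t)=a/(1+t^2)-a$ at $u=0$ has $G_J=-\pi a/(1-\ii\tau)^2$. Its cost is exactly $\pi^2a^2/8$ for $|a|\le\pi/2$, and is strictly larger otherwise.

(iii) Suppose that $u\ne0$ and that $J(t)-ut$ is monotone, so that the macroscopic flow past the observer never reverses. Then $\im G_J$ is the Poisson integral of a nonzero measure of one sign, and $I_u(J)=Q(J)$. For $|u|\ge\pi$ we have $E_u=\R$, and the Gaussian phase contains no other histories.

The next three subsections prove Theorem~\ref{th:history}.

\subsection{Decomposition of the action}

We pass to the frame of the observer and write $h(x,t)$ for $h(x+ut,t)$. The flux in this frame is $\bar\jmath=\partial_th-u$, and
\begin{equation*}
\ell=\frac{(\bar\jmath+uq)^2}{4q}+e(q).
\end{equation*}
The parity-time (PT) reflection $h(x,t)\mapsto-h(-x,-t)$, also used in \cite{DKM}, preserves the action and exchanges the half-planes $x>0$ and $x<0$. It sends $G_J(\tau)$ to $-\overline{G_J(-\bar\tau)}$. It is therefore enough to analyze $x>0$.

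Let $\sqrt w$ denote the square root with nonnegative imaginary part. Put $f_0=-u+\ii\pi$ and $w_0=f_0^2$, and define
\begin{equation}
w_J=2G_J+u^2-\pi^2,\qquad w(x,\cdot)=w_{h(x,\cdot)} .
\end{equation}
The function $G_J$ omits $E_u$ exactly when $w_J$ and its counterpart for the PT-reflected history both omit $[0,\infty)$. On the real axis,
\begin{equation}
w(x,t)=w_0-2\pi\Hil[\partial_th]+2\pi\ii\,\partial_th,
\label{wbd}
\end{equation}
where the Hilbert transform acts on the time variable.

Write $\sqrt w=v+\ii\pi r$. Since $\im w=2\pi\bar\jmath$, we have $rv=\bar\jmath$. Expanding the squares and using this relation, we obtain the pointwise identity
\begin{equation}
\ell=\tfrac14\,\partial_xh\;\re(w-w_0)+\Theta(w)+\mathcal R,
\label{pointwise}
\end{equation}
where
\begin{align}
\Theta(w)&=\frac1{6\pi}\im\Big[(\sqrt w)^3-f_0^3-\tfrac32f_0(w-w_0)\Big],\\
\mathcal R&=\frac{(\bar\jmath-qv)^2}{4q}+\frac{\pi^2}{12}(q-r)^2(q+2r)\ \ge0 .
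\label{Rdef}
\end{align}
Indeed, both sides of \eqref{pointwise} equal
\begin{equation*}
\mathcal R+\tfrac12\bar\jmath\,(v+u)-\tfrac14q\,\re(w-w_0)-\tfrac{\pi^2}6(r^3-1).
\end{equation*}
The function $\Theta$ is continuous, is $O(|w-w_0|^2)$ near $w_0$, and is harmonic off $[0,\infty)$. Near a point $y>0$ we have $\im(\sqrt w)^3\simeq\frac32\sqrt y\,|\im w|$. Thus $\Theta$ is \emph{subharmonic}, and its Laplacian is the measure
\begin{equation}
\Delta\Theta=\frac{\sqrt y}{2\pi}\,dy\quad\text{on }[0,\infty).
\label{riesz}
\end{equation}
We define
\begin{equation}
D(x)=\int\Theta(w(x,t))\,dt,\qquad R(x)=\int\mathcal R(x,t)\,dt .
\end{equation}

\begin{lemma}
\label{lem:dec}
Let $h$ be smooth on the strip $0\le x\le X$, with $\nabla h\in L^2\cap L^\infty$, $q\ge0$ and $Q(h(0,\cdot))<\infty$. Assume that each $w(x,\cdot)-w_0$ lies in the Hardy space $H^2(\Cp)$ and is bounded and continuous on $\overline{\Cp}$. Then
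\begin{equation}
\int_0^X\!dx\int dt\;\ell=\frac{Q(h(0,\cdot))-Q(h(X,\cdot))}2+\int_0^X(D+R)\,dx .
\label{strip}
\end{equation}
Moreover,
\begin{equation}
D(x)\ge\int_{\Cp}\im\tau\;\Delta\big[\Theta\circ w(x,\cdot)\big](d\tau)\ge0,
\label{Dpos}
\end{equation}
and $D(x)=0$ if $w(x,\cdot)$ omits $[0,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{Q}, $\frac{d}{dx}Q(h(x,\cdot))=\pi\int\partial_xh\,\Hil[\partial_th]\,dt$. Together with \eqref{wbd} and \eqref{pointwise}, this gives \eqref{strip}.

Let $\mathfrak g(\tau,\tau')=\frac1{2\pi}\log\big|(\tau-\bar\tau')/(\tau-\tau')\big|$ be the Green function of $\Cp$. The Riesz representation of the bounded subharmonic function $\Theta\circ w$ reads
\begin{equation*}
\Theta(w(\ii Y))=\frac1\pi\int\frac{Y\,\Theta(w(t))}{Y^2+t^2}\,dt-\int_{\Cp}\mathfrak g(\ii Y,\tau)\,\Delta[\Theta\circ w](d\tau).
\end{equation*}
We multiply by $\pi Y$ and let $Y\to\infty$. The left-hand side tends to zero, since an $H^2$ function is $o(Y^{-1/2})$ at $\ii Y$. The first term on the right tends to $D(x)$. Finally, $\pi Y\mathfrak g(\ii Y,\tau)\to\im\tau$, so Fatou's lemma gives \eqref{Dpos}. If $w$ omits $[0,\infty)$, the last term is absent and $D(x)=0$.
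\end{proof}

This parallels the usual relation between the action and the change of the logarithmic energy in time \cite{Matytsin,G04}, with space and time exchanged. The term $D$ has no counterpart there. It appears because a current, unlike a density, can change sign.

\subsection{The lower bound on the cost}

A regular $h$ satisfies the hypotheses of Lemma~\ref{lem:dec} on every strip. The trace inequality
\begin{equation*}
Q(h(X,\cdot))\le C\iint_{x>X}|\nabla h|^2
\end{equation*}
shows that $Q(h(X,\cdot))\to0$ as $X\to\infty$. Adding the contributions of the two half-planes, we obtain
\begin{equation}
S(h)\ge Q(h(0,\cdot))+\int_0^\infty(D+R)\,dx .
\label{master}
\end{equation}
By translation, $Q(h(x,\cdot))\le S(h)$ for every $x$.

Suppose that $I_u(J)<\infty$, and let $h$ be a minimizer in \eqref{Iu}. We apply \eqref{master} to the profiles $h^\eta$ of Lemma~\ref{lem:reg}. Fatou's lemma gives
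\begin{equation*}
Q(J)\le\liminf_{\eta\to0}Q(h^\eta(0,\cdot))\le S(h)=I_u(J).
\end{equation*}

Suppose further that $I_u(J)=Q(J)$. Then \eqref{master} forces $\int_0^\infty D^\eta\,dx\to0$, where $D^\eta$ is computed from $h^\eta$. As $(\eta,x)\to(0,0)$, the functions $h^\eta(x,\cdot)$ converge locally uniformly to $J$ and have bounded $Q$. They therefore converge weakly in $\dot H^{1/2}$, and $w^\eta(x,\cdot)\to w_J$ locally uniformly in $\Cp$.

If $w_J$ took a value in $[0,\infty)$, it would be nonconstant, hence open, and by \eqref{riesz} the measure $\Delta[\Theta\circ w_J]$ would be nonzero. Laplacians converge as distributions, so \eqref{Dpos} would give $D^\eta(x)\ge c$ for all small $\eta$ and $x$. This contradicts $\int_0^\infty D^\eta\,dx\to0$. Thus $w_J$ omits $[0,\infty)$. The same holds after PT reflection, so $G_J$ omits $E_u$.

\subsection{The complex Burgers equation}

Conversely, let $Q(J)<\infty$ and let $G_J$ omit $E_u$. The Poisson average $J^\eta$ of $J$ at height $\eta$ has transform $G_J(\tau+\ii\eta)$. It satisfies $Q(J^\eta)\le Q(J)$ and converges locally uniformly to $J$. Since $I_u$ is lower semicontinuous, it suffices to prove $I_u(J^\eta)\le Q(J^\eta)$.

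Put $f_+(\tau)=\sqrt{w_J(\tau+\ii\eta)}$ on the half-plane $\Omega=\{\im\tau>-\eta/2\}$. By \eqref{bergman} and the mean value inequality, $f_+\to f_0$ at infinity. So $f_+$ is analytic and takes its values in a compact subset of $\Cp$. For $x\ge0$ and $\im t\ge0$, the map $\tau\mapsto t-x/f_+(\tau)$ sends $\Omega$ into a compact subset of itself. By the Schwarz lemma it has a unique fixed point, at which its derivative has modulus less than one. Hence
\begin{equation}
f(x,t)=f_+(\tau),\qquad \tau=t-\frac{x}{f_+(\tau)},
\label{solution}
\end{equation}
defines a function that is smooth in $(x,t)$ and analytic in $t$. This is Biane's subordination construction \cite{Biane}, with $x$ as the evolution parameter. Differentiating \eqref{solution} gives
\begin{equation}
\partial_tf+f\,\partial_xf=0 .
\label{burgers}
\end{equation}

For real $t$ we set $q=\im f/\pi$ and $\bar\jmath=\im (f^2)/2\pi$. The imaginary part of \eqref{burgers} is the continuity equation. So these fields derive from a Lipschitz height $h$ on $x\ge0$ with $h(0,\cdot)=J^\eta$.

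On a strip $0\le x\le X$ the difference $\tau-t$ is bounded. The mean value inequality and \eqref{bergman} then show that $f(x,\cdot)^2-w_0$ is bounded in $H^2(\Cp)$, uniformly in $x\le X$. Its imaginary part on the real axis is $2\pi\partial_th$, so $f^2=w(x,\cdot)$, and Lemma~\ref{lem:dec} applies. Here $\mathcal R=0$ by construction, and $D=0$ because $f^2$ omits $[0,\infty)$. The action of the half-plane is thus at most $Q(J^\eta)/2$.

The PT reflection supplies the other half-plane. Gluing the two gives $I_u(J^\eta)\le Q(J^\eta)$, which completes the proof of Theorem~\ref{th:history}. It also shows that \eqref{solution} is an optimal profile for $J^\eta$.

\subsection{The cumulant generating function}

We now take $u=0$ and fix a nonzero real weight $\varphi\in C_c^\infty(\R)$. We write $\int\varphi\,dJ=-\int\varphi'J\,dt$ and define
\begin{equation}
\mu(\lambda)=\lim\frac1{\beta T^2}\log\E\exp\Big(\lambda\beta T^2\int\varphi\,dJ_T\Big).
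\label{mu}
\end{equation}
The fugacity is scaled as in \cite{DKM}. Let
\begin{equation}
A(\tau)=\frac1{\ii\pi}\int\frac{\varphi'(t)\,dt}{t-\tau},\qquad
\Lambda=\sup\{|A(\tau)|:\ \tau\in\Cp,\ A(\tau)\in\R\}.
\end{equation}
The boundary value of $A$ is $\varphi'+\ii\Hil\varphi'$.

\begin{theorem}
\label{th:cgf}
For every $\beta>0$ the limit \eqref{mu} exists in the regime \eqref{regime}, and $0<\Lambda\le\max|\varphi'|$. With $\lambda_c=\pi^2/(2\Lambda)$,
\begin{equation}
\mu(\lambda)=\frac{\lambda^2Q(\varphi)}{\pi^2}\quad\text{for }|\lambda|\le\lambda_c,\qquad
\mu(\lambda)<\frac{\lambda^2Q(\varphi)}{\pi^2}\quad\text{for }|\lambda|>\lambda_c .
\label{cgf}
\end{equation}
Assume in addition that every zero of $\Hil\varphi'$ at which $|\varphi'|\ge\Lambda$ is simple. Then, for $|\lambda|-\lambda_c>0$ small enough,
\begin{equation}
c\,(|\lambda|-\lambda_c)^4\le\frac{\lambda^2Q(\varphi)}{\pi^2}-\mu(\lambda)\le C\,(|\lambda|-\lambda_c)^4 .
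\label{fourth}
\end{equation}
\end{theorem}

\begin{proof}
The exponential moments needed for Varadhan's lemma \cite{DZ} are bounded in Appendix~\ref{app:upper}. Hence $\mu(\lambda)=\sup_J[\lambda\int\varphi\,dJ-I_0(J)]$. The supremum is attained, because $|\int\varphi\,dJ|\le C\sqrt{Q(J)}\le C\sqrt{I_0(J)}$ and $I_0$ has compact level sets.

Let $J_\varphi=\Hil\varphi/\pi$. Then $G_{J_\varphi}=A$ and $Q(J_\varphi)=Q(\varphi)/\pi^2$. Completing the square gives
\begin{equation}
\frac{\lambda^2Q(\varphi)}{\pi^2}-\mu(\lambda)=\min_{Q(J)<\infty}\big[Q(J-\lambda J_\varphi)+I_0(J)-Q(J)\big].
\label{gap}
\end{equation}
By Theorem~\ref{th:history}, this is nonnegative, and it vanishes exactly when $\lambda A$ omits $E_0$.

Since $A(\tau)=O(|\tau|^{-2})$, we have $\int A(t+\ii)\,dt=0$, so $A$ takes a real value. Since $A$ is nonconstant, its real values form an open subset of $\R$. Thus $\Lambda>0$ and the supremum defining $\Lambda$ is not attained. The maximum principle for $\re A$ gives $\Lambda\le\max|\varphi'|$. Consequently $\lambda A$ omits $E_0$ exactly when $|\lambda|\Lambda\le\pi^2/2$, which proves \eqref{cgf}. The bounds \eqref{fourth} are proved in Appendix~\ref{app:order}.
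\end{proof}

In particular, $\mu$ is not analytic at $\pm\lambda_c$ for any nonzero $\varphi\in C_c^\infty$. In the non-degenerate case, Appendix~\ref{app:order} shows that the transition occurs when $w$, or its PT counterpart, first vanishes on the real axis. At that instant the current reverses and the density on one side of the origin drops to zero.

\section{Conclusions}
\label{sec:concl}

We have established the MFT of the equilibrium Dyson gas for all $\beta>0$, and determined exactly which current histories have a Gaussian cost. The transition out of the Gaussian phase is of fourth order for non-degenerate weights, one order higher than its static analogue.

Outside the Gaussian phase we have the variational formula \eqref{Iu} and the strict inequality $I_u>Q$ for histories with $Q<\infty$, but no closed expression. The sharp time window of Ref.~\cite{DKM}, $\varphi=\mathbf 1_{[0,1]}$, is covered by the LDP of Theorem~\ref{th:ldp} but not by Theorem~\ref{th:cgf}. For this weight $A$ takes arbitrarily large real values, so formally $\lambda_c=0$. This is consistent with the non-analytic dependence on $\lambda$ found in \cite{DKM}. Our decomposition uses the whole time axis, and we have not treated deterministic initial conditions.

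\appendix

\section{The large deviation upper bound}
\label{app:upper}

The difficulty is that the ring may be arbitrarily longer than $T$, so no error proportional to $N$ can be tolerated. We avoid such errors by smoothing the density on a scale that grows with the distance from the origin.

\subsection{Forward and backward martingales}

Let $\xi(\mathbf x,s)$ be a smooth bounded vector field that is periodic in each coordinate and equivariant under permutations. On any bounded time interval, the exponential martingale of $\beta\int\xi\cdot(d\mathbf x-b\,ds)$ has mean one. In Stratonovich form,
\begin{equation*}
\E\exp\beta\Big\{\int\xi\circ d\mathbf x-\int\big(\xi\cdot b+\beta^{-1}\dv\xi+|\xi|^2\big)ds\Big\}=1 .
\end{equation*}
By reversibility, the same holds with the opposite sign in front of the Stratonovich integral. We combine the two, in the spirit of Lyons and Zheng \cite{LZ}. Take $\xi=\zeta+\alpha$ in the first identity and $\xi=\zeta-\alpha$ in the second. The Cauchy--Schwarz inequality gives
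\begin{equation}
\E\exp\beta\Big\{\int\alpha\circ d\mathbf x+\int\big(\mathcal W-|\alpha|^2\big)ds\Big\}\le1,\qquad
\mathcal W=-\zeta\cdot b-\beta^{-1}\dv\zeta-|\zeta|^2 .
\label{LZ}
\end{equation}

\subsection{The choice of the auxiliary field}

In this subsection $x$ is a microscopic coordinate, and integrals run over $|x|\le N/2$. For $\im z\ge0$ put
\begin{equation}
\chi(z)=z+\ii\Big[1+\frac N{2\pi}\big(1-e^{2\pi\ii z/N}\big)\Big]^{3/4},\qquad y(x)=\im\chi(x).
\end{equation}
The bracket has real part at least one, and its modulus on the real axis is comparable to $1+|x|$. Therefore
\begin{equation}
y(x)\asymp|\chi(x)-x|\asymp(1+|x|)^{3/4},\qquad \int y^{-2}\,dx\le C .
\label{ysize}
\end{equation}
Define $P(x,x')=-\pi^{-1}\im k(\chi(x)-x')$. The expansion $k(z)=\sum_m(z+mN)^{-1}$ gives
\begin{equation}
P(x,x')\asymp\frac{y(x)}{y(x)^2+d(x,x')^2},\qquad
|k'(\chi(x)-x')|\le\min\Big(\frac{\pi P(x,x')}{y(x)},\frac1{y(x)^2}\Big),
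\label{Pbounds}
\end{equation}
where $d$ is the distance on the ring. Let $\mathcal G(z)=\sum_{i=1}^Nk(z-x_i)$, and write
\begin{equation*}
\mathcal G(\chi(x))=F(x)-\ii\pi\rho(x),\qquad \rho(x)=\sum_iP(x,x_i).
\end{equation*}

The average over a period of a bounded $N$-periodic analytic function on $\Cp$ equals its limit at $\ii\infty$. We apply this to $k(\chi-x')$ and to $(\mathcal G\circ\chi)^3$, whose limits are $-\ii\pi/N$ and $\ii\pi^3$. The result is
\begin{equation}
\int P(x,x')\,dx=1,\qquad \frac14\int\rho F^2\,dx=\frac{\pi^2}{12}\int(\rho^3-1)\,dx=\int e(\rho)\,dx .
\label{cubic}
\end{equation}

We choose
\begin{equation}
\zeta_i=-\frac12\int P(x,x_i)F(x)\,dx .
\end{equation}
Jensen's inequality gives $|\zeta|^2\le\frac14\int\rho F^2$. Next we use the addition formula
\begin{equation}
k(z_1)k(z_2)+k(z_2)k(z_3)+k(z_3)k(z_1)=\pi^2/N^2\qquad(z_1+z_2+z_3=0).
\label{addition}
\end{equation}
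It shows that $\sum_ik(z-x_i)b_i$ equals $\frac12(\mathcal G^2+\mathcal G')(z)$ plus a real constant. Taking imaginary parts,
\begin{equation*}
\sum_iP(x,x_i)\,b_i=\rho F-\frac1{2\pi}\im\mathcal G'(\chi(x)).
\end{equation*}
We also have $\sum_i\partial_{x_i}P(x,x_i)=\pi^{-1}\im\mathcal G'(\chi(x))$. By \eqref{Pbounds}, $|\mathcal G'(\chi)|\le\pi\rho/y$ and $|\partial_{x_i}F|\le y^{-2}$. Collecting the terms,
\begin{equation*}
\mathcal W\ge\frac14\int\rho F^2\,dx-C\int\rho\Big(\frac{|F|}{y}+\frac1{y^2}\Big)dx .
\end{equation*}

Fix $0<\epsilon<1$. We have $C|F|/y\le\epsilon F^2/8+C_\epsilon y^{-2}$. Since $e(\rho)\ge(\rho-1)^2$ and $y\ge c$, any fixed multiple of $\rho y^{-2}$ is at most $\epsilon\,e(\rho)/2+C_\epsilon y^{-2}$. Equations \eqref{ysize} and \eqref{cubic} now give, for every configuration of distinct points,
\begin{equation}
\mathcal W\ge(1-\epsilon)\int e(\rho)\,dx-C_\epsilon .
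\label{Wbound}
\end{equation}

\subsection{Exponential moments}

Let $U\in C^1(\R)$ be supported in $[-L,L]$. We claim that, for large $T$,
\begin{equation}
\sum_iU(x_i/T)\le\int(U+\kappa_T)(x/T)\,\rho(x)\,dx,\qquad
\kappa_T(x)=\frac{C_L\|U\|_{C^1}T^{-1/8}}{1+x^2},
\label{smoothing}
\end{equation}
where positions are taken in $(-N/2,N/2]$.

We may assume $\|U\|_{C^1}=1$. Consider the difference $U(x'/T)-\int P(x,x')U(x/T)\,dx$. For $|x'|\le2LT$, Eq.~\eqref{Pbounds} bounds it by $C\int P\min(1,d/T)\,dx\le CT^{-1/4}\log T$. For $|x'|>2LT$ its modulus is at most $CT^{7/4}/x'^2$. On the other hand, $P(\cdot,x')$ has mass at least $c$ within distance $c(1+|x'|)^{3/4}$ of $x'$, so $\int P(x,x')\kappa_T(x/T)\,dx\ge c\,\kappa_T(x'/T)$. For large $C_L$ this dominates the difference, and summing over $x'=x_i$ proves \eqref{smoothing}.

We return to macroscopic coordinates. Define
\begin{equation}
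\psi(U)=\sup_{q\ge0}\,[U(q-1)-e(q)],\qquad \ell^*(a,V)=a^2+\psi(V+a^2).
\end{equation}
Then $0\le\psi(U)\le U^2$, and $\ell^*$ is the Legendre transform of $\ell$ in the variables $(j,q-1)$.

Take $a,V\in C_c^\infty(\R^2)$, and put $U=V+a^2$ and $\alpha_i=a(x_i/T,s/T)$. By the chain rule, the pairing of $a$ with $\partial_th_T$ is $T^{-2}\int\alpha\circ d\mathbf x$. We write $\sum_iV=\sum_iU-|\alpha|^2$ and apply \eqref{smoothing}, the definition of $\psi$, \eqref{Wbound} and \eqref{LZ}, in this order. For $t_1<t_2$ this yields
\begin{multline}
\frac1{\beta T^2}\log\E\exp\Big\{\beta T^2\int_{t_1}^{t_2}\!dt\int dx\,\big(a\,\partial_th_T-V\partial_xh_T\big)\Big\}\\
\le\int_{t_1}^{t_2}\!dt\,\Big\{\frac{C_\epsilon}T+\int dx\,\Big[a^2+(1-\epsilon)\,\psi\Big(\frac{U+\kappa_T}{1-\epsilon}\Big)+\kappa_T\Big]\Big\}.
\label{laplace}
\end{multline}
Let $\mathcal L_{a,V}(h)=\iint h\,(\partial_xV-\partial_ta)$. Sending $T\to\infty$ and then $\epsilon\to0$, we get
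\begin{equation}
\limsup\frac1{\beta T^2}\log\E\,e^{\beta T^2\mathcal L_{a,V}(h_T)}\le\iint\ell^*(a,V).
\label{laplace2}
\end{equation}

This also provides the moments used in Theorem~\ref{th:cgf}. Let $\phi$ be a smooth probability density supported in $[-1,1]$. By monotonicity, $|h_T(0,t)-\langle h_T(t),\phi\rangle|$ is at most one plus the mass of $q(\cdot,t)$ in $[-1,1]$. So for each $\lambda$ there are $a,V,C$ such that $\lambda\int\varphi\,dJ_T\le\mathcal L_{a,V}(h_T)+C$.

\subsection{Compactness and the bound for closed sets}

We say that $h_n\to h$ \emph{weakly} if, after adding constants to the $h_n$, we have $\langle h_n(t),\phi\rangle\to\langle h(t),\phi\rangle$ locally uniformly in $t$ for all $\phi\in C_c^\infty$. If $h$ is continuous, weak convergence implies convergence in $\mathcal X$, by the squeezing argument in Lemma~\ref{lem:reg}.

The functionals $\mathcal L_{a,V}$ are weakly continuous. Since $\ell$ is convex, lower semicontinuous and superlinear, the duality theorem for convex integral functionals \cite{Rock} gives
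\begin{equation}
S(h)=\sup_{a,V\in C_c^\infty}\Big[\mathcal L_{a,V}(h)-\iint\ell^*(a,V)\Big].
\label{dual}
\end{equation}

We next prove exponential tightness. Apply \eqref{laplace} on a time interval of length $\delta\le1$, with $\epsilon=1/2$, $V=0$ and $a=\pm\delta^{-1/4}\phi(x)$ on that interval. The right-hand side is at most a constant $C_\phi$. Hence
\begin{equation*}
\Prob\Big(|\langle h_T(t+\delta)-h_T(t),\phi\rangle|>K\delta^{1/5}\Big)\le2\exp\big[\beta T^2(C_\phi-K\delta^{-1/20})\big].
\end{equation*}
Summing over dyadic intervals bounds the H\"older seminorm of order $1/5$ of $\langle h_T(t),\phi\rangle$ on a bounded time interval. The exceptional probability decays at an arbitrarily large exponential rate when $K$ is large. Taking $a=0$ in \eqref{laplace} similarly bounds $\int_0^1\langle q(t),\phi\rangle\,dt$ for $\phi\ge0$.

A countable family of such bounds, for a dense set of test functions and an exhausting sequence of intervals, defines a set $\mathcal K\subset\mathcal X$. It is weakly compact by the theorems of Helly and Arzel\`a--Ascoli. Let $\mathcal K_m$ be the set defined by the first $m$ bounds. Given $M$, we choose the constants so that for each $m$,
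\begin{equation*}
\limsup\,(\beta T^2)^{-1}\log\Prob(h_T\notin\mathcal K_m)\le-M .
\end{equation*}

Let $\mathcal A\subset\mathcal X$ be closed and let $M<\inf_{\mathcal A}S$. Consider a sequence $h_m\in\mathcal A\cap\mathcal K_m$. By a diagonal argument, it has a subsequence converging weakly to some $h\in\mathcal K$. If $S(h)<\infty$, then $h$ is continuous, the convergence holds in $\mathcal X$, and $h\in\mathcal A$. In either case $S(h)>M$.

The set of all such limits is weakly compact. By \eqref{dual}, it is covered by finitely many weakly open sets $\{\mathcal L_{a,V}-\iint\ell^*(a,V)>M\}$. These sets then cover $\mathcal A\cap\mathcal K_m$ for some $m$. Chebyshev's inequality and \eqref{laplace2} give the upper bound in Theorem~\ref{th:ldp}.

Finally, $\{S\le M\}$ is weakly closed by \eqref{dual}. By \eqref{coercive} and H\"older's inequality it lies in a set of the form $\mathcal K$. Its elements are continuous, so it is compact in $\mathcal X$.

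\section{The large deviation lower bound}
\label{app:lower}

\subsection{Reduction to smooth profiles}

Let $S(h)<\infty$. The profile $\tilde h=(1-\eta)h^\eta$ is regular and has $q\ge\eta$. It is close to $h$ for small $\eta$, and $S(\tilde h)\le S(h)$ by convexity. Its gradient is square integrable and tends to zero at infinity.

Let $c_L$ be the mean of $\tilde h$ over the annulus $L\le|(x,t)|\le2L$. We multiply $\tilde h-c_L$ by a smooth cutoff that falls from one to zero across this annulus. By the Poincar\'e inequality and the mean value theorem, the gradient of the product on the annulus tends to zero in $L^2$ and in $L^\infty$ as $L\to\infty$. So does its action on the annulus. It therefore suffices to prove
\begin{equation}
\liminf\,(\beta T^2)^{-1}\log\Prob(h_T\in\mathcal O)\ge-S(h)
\label{lb}
\end{equation}
when $h$ is, up to a constant, smooth and compactly supported with $q\ge c$, and $\mathcal O$ is a neighborhood of $h$.

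\subsection{Equilibrium fluctuations}

\begin{lemma}
\label{lem:rigid}
Label an equilibrium configuration so that $x_0\le0<x_1$. Then $\|x_i-i\|_{L^p}\le C_p(1+|i|)^{1/2}$ for $|i|\le N/2$ and every $p<\infty$.
\end{lemma}

\begin{proof}
First give the label $0$ to a uniformly chosen particle. The gaps $g_l=x_{l+1}-x_l$ then have a log-concave density on the simplex $\sum_lg_l=N$. Each gap is log-concave with mean one, so its moments are bounded. The pairs of neighbors alone contribute at least $\beta\sum_l(\delta g_l)^2/g_l^2$ to the Hessian of the energy, and the other pairs contribute nonnegative terms. The Brascamp--Lieb inequality \cite{BL} gives
\begin{equation*}
{\rm Var}\,\Psi\le\beta^{-1}\,\E\sum_lg_l^2\,(\partial_l\Psi)^2 .
\end{equation*}
Let $Y$ be a sum of $m$ consecutive variables $g_l-1$, so that $\E Y=0$. With $\Psi=Y^p$, H\"older's inequality gives
\begin{equation*}
\E Y^{2p}\le(\E Y^p)^2+C_p\,m\,\|Y\|_{2p}^{2p-2}.
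\end{equation*}
Induction over $p=1,2,4,\dots$ yields $\|Y\|_p\le C_p\sqrt m$. The labeling in the statement multiplies the law of the gaps by $g_0$, and it has $|x_0|\le g_0$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Driving the gas}

We take the compactly supported representative of $h$. Choose $L$ so large that the square $(-L,L)^2$ contains its support, and that uniform closeness to $h$ on this square implies membership of $\mathcal O$. Let $X(\cdot,t)$ be the inverse function of $x\mapsto x-h(x,t)$, and set
\begin{equation}
\gamma_i(s)=T\,X(i/T,s/T)\quad(-N/2<i\le N/2),\qquad\gamma_{i+N}=\gamma_i+N .
\end{equation}
This deterministic path starts and ends at the lattice $\gamma_i=i$.

We label the particles at time $s_0=-LT$ as in Lemma~\ref{lem:rigid}. Let $\mathbb Q$ be the law obtained by adding the deterministic drift $\dot\gamma_i-b_i(\gamma)$ to particle $i$ during $|s|\le LT$. By Girsanov's theorem, its relative entropy is
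\begin{equation}
{\rm Ent}(\mathbb Q|\Prob)=\frac\beta4\int|\dot\gamma-b(\gamma)|^2\,ds=\frac\beta4\int\big(|\dot\gamma|^2+|b(\gamma)|^2\big)\,ds .
\end{equation}
The cross term vanishes because $b$ is a gradient and the path is closed.

By \eqref{addition}, the three-body terms in $|b|^2$ add up to a constant. The constant is fixed by the fact that $b=0$ on the lattice. Thus
\begin{equation*}
|b(\gamma)|^2=\sum_{i=1}^N\sum_{m\ne0}\Big[\frac1{(\gamma_{i+m}-\gamma_i)^2}-\frac1{m^2}\Big]
\le\frac{\pi^2}3\sum_{i=1}^N\Big[\frac1{(\gamma_{i+1}-\gamma_i)^2}-1\Big].
\end{equation*}
The last step is Jensen's inequality, applied to the $|m|$ gaps that make up $\gamma_{i+m}-\gamma_i$. The right-hand side is a Riemann sum, equal to $\frac{\pi^2}3T\int(q^3-q)\,dx+O(1)=4T\int e(q)\,dx+O(1)$. Similarly, $|\dot\gamma|^2=T\int (j^2/q)\,dx+O(1)$. Hence
\begin{equation}
{\rm Ent}(\mathbb Q|\Prob)\le\beta T^2S(h)+O(T).
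\end{equation}
For any event $\mathcal E$ we have $\log\Prob(\mathcal E)\ge-[{\rm Ent}(\mathbb Q|\Prob)+\log2]/\mathbb Q(\mathcal E)$. So \eqref{lb} will follow once we show that $\mathbb Q(h_T\in\mathcal O)\to1$.

To do so we use the periodic barrier
\begin{equation*}
W(p)=\Big[1+\Big(\frac N{\pi T}\sin\frac{\pi Tp}N\Big)^2\Big]^{3/8},\qquad z_i=\epsilon T\,W(i/T).
\end{equation*}
Uniformly in $N$ and $T$, the derivatives $W'$ and $W''$ are bounded and $|W(p)-W(p')|\le C|p-p'|^{3/4}$. For $|i|\le N/2$ we have $z_i\asymp\epsilon T^{1/4}(T+|i|)^{3/4}$. For small $\epsilon$, the configurations $\gamma^\theta=\gamma+\theta z$ with $|\theta|\le1$ have gaps bounded below. Moreover,
\begin{equation*}
\frac{d}{d\theta}b_i(\gamma^\theta)=\sum_{m\ge1}\Big[\frac{z_{i+m}-z_i}{(\gamma^\theta_{i+m}-\gamma^\theta_i)^2}+\frac{z_{i-m}-z_i}{(\gamma^\theta_{i-m}-\gamma^\theta_i)^2}\Big].
\end{equation*}
For $m\le T$ the leading terms in the bracket cancel, and Taylor's formula bounds it by $C\epsilon/T$. For $m>T$ it is at most $C\epsilon T^{1/4}m^{-5/4}$. Therefore $|b_i(\gamma\pm z)-b_i(\gamma)|\le C_0\epsilon$.

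Define
\begin{equation*}
\nu_i=\frac{x_i-\gamma_i-z_i-C_0\epsilon(s-s_0)}{\sqrt T},\qquad
Z=\sum_{-N/2<i\le N/2}\Phi(\nu_i),\qquad\Phi(\nu)=\big(\nu+\sqrt{1+\nu^2}\big)^2 .
\end{equation*}
The function $\Phi$ is increasing and convex, and $\Phi''\le6\Phi$. Under $\mathbb Q$, the drift of $\sqrt T\,\nu_i$ is at most $b_i(\mathbf x)-b_i(\gamma^1)$. Since $k$ decreases on $(0,N)$,
\begin{equation*}
\sum_i\Phi'(\nu_i)\big[b_i(\mathbf x)-b_i(\gamma^1)\big]
=\sum_{i<l}\big[\Phi'(\nu_l)-\Phi'(\nu_i)\big]\big[k(x_l-x_i)-k(\gamma_l^1-\gamma_i^1)\big]\le0 .
\end{equation*}
By It\^o's formula, $e^{-6(s-s_0)/(\beta T)}Z(s)$ is a nonnegative supermartingale.

At time $s_0$ we distinguish the cases $x_i-i\le z_i/2$ and $x_i-i>z_i/2$. Lemma~\ref{lem:rigid} with $p=12$ gives
\begin{equation*}
\E Z(s_0)\le C\sum_i\Big[\frac T{z_i^2}+\frac{(1+|i|)^6}{T\,z_i^{10}}\Big]\le C_\epsilon .
\end{equation*}
If some $\nu_i$ reaches $\epsilon\sqrt T$, then $Z\ge\epsilon^2T$. By the maximal inequality, this happens during $|s|\le LT$ with $\mathbb Q$-probability at most $C_\epsilon/T$. The same argument with $\gamma-z$ bounds the particles from below.

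Thus, for any fixed $L'$, with $\mathbb Q$-probability tending to one we have $|x_i-\gamma_i|\le C\epsilon T$ for all $|i|\le L'T$ and $|s|\le LT$. Since $\epsilon$ is arbitrary and $q$ is bounded, $h_T\to h-h(0,0)$ uniformly on $[-L,L]^2$ in $\mathbb Q$-probability. This proves \eqref{lb} and completes the proof of Theorem~\ref{th:ldp}.

\section{The order of the transition}
\label{app:order}

The reflection $h(x,t)\mapsto-h(-x,t)$ shows that $\mu$ is even. We take $\lambda=\lambda_c+\epsilon$ with $\epsilon>0$ small, and put $G_c=\lambda_cA$. This function is smooth up to the real axis and vanishes at infinity. It omits $E_0$ in $\Cp$, and by the definition of $\Lambda$ it meets $E_0$ on the real axis.

By the non-degeneracy assumption there are finitely many contact points $t_k$, and $a_k=G_c'(t_k)$ is not real. The image of a small open half-disc at $t_k$ then contains a real interval with endpoint $G_c(t_k)$. This interval must avoid $E_0$. Hence $G_c(t_k)=\sigma_k\pi^2/2$ with $\sigma_k=\pm1$, and the closed half-plane $a_k\overline{\Cp}$ meets the ray $\sigma_k[0,\infty)$ only at the origin. It follows that
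\begin{equation}
{\rm dist}\big(G_c(\tau)-\sigma_k\delta,\;E_0\big)\ge c\,(|\tau-t_k|+\delta)
\label{cone}
\end{equation}
for $\tau\in\overline{\Cp}$ near $t_k$ and small $\delta\ge0$.

\subsection{Upper bound}

For a large constant $K$, consider
\begin{equation}
G(\tau)=\lambda A(\tau)-\sum_k\sigma_kK\epsilon\Big(1-\ii\,\frac{\tau-t_k}{K^2\epsilon}\Big)^{-2}.
\end{equation}
This is the transform of a history $J$ obtained by adding Lorentzian pulses to $\lambda J_\varphi$. Near $t_k$,
\begin{equation*}
G=G_c-\sigma_kK\epsilon+O\big(\epsilon+|\tau-t_k|/K+K^5\epsilon^3\big).
\end{equation*}
Away from the contact points, $G_c$ stays at a positive distance from $E_0$ and $G-G_c=O(K\epsilon)$. We fix $K$ large and then take $\epsilon$ small. By \eqref{cone}, $G$ omits $E_0$, so $I_0(J)=Q(J)$. By \eqref{bergman}, $Q(J-\lambda J_\varphi)\le C\epsilon^4$. Inserting $J$ in \eqref{gap} gives the upper bound in \eqref{fourth}.

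\subsection{Lower bound}

Changing the sign of $\varphi$ if necessary, we may assume $\sigma_1=1$. Suppose that the quantity \eqref{gap} is less than $\theta\epsilon^4$. We mollify an optimal profile as in Lemma~\ref{lem:reg} and apply \eqref{master}. This gives a regular $h$ such that
\begin{equation}
Q\big(h(0,\cdot)-\lambda J_\varphi\big)+\int_0^\infty(D+R)\,dx\le\theta\epsilon^4 .
\label{budget}
\end{equation}
We show that $\theta$ cannot be small.

Put $w_\lambda=2\lambda A-\pi^2$. As $\epsilon\to0$,
\begin{equation*}
\epsilon^{-1}w_\lambda(t_1+\epsilon\zeta)\to\pi^2/\lambda_c+2a_1\zeta
\end{equation*}
locally uniformly in $\zeta$. Since $a_1\Cp$ contains the negative axis, the limit takes a positive value at some $\zeta_0\in\Cp$. Fix a closed disc $B\subset\Cp$ centered at $\zeta_0$, and let $B_\epsilon=t_1+\epsilon B$.

The Laplacian of $\im(\sqrt w)^3$, tested against a fixed cutoff, depends continuously on $w$ in the uniform norm. By \eqref{Dpos} and scaling, there is therefore $c_1>0$ such that
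\begin{equation}
\sup_{B_\epsilon}|w(x,\cdot)-w_\lambda|\le c_1\epsilon\quad\Longrightarrow\quad D(x)\ge c\,\epsilon^{5/2}.
\label{Dlower}
\end{equation}
At $x=0$ this supremum is at most $C\sqrt\theta\,\epsilon$, by \eqref{bergman}, \eqref{budget} and the mean value inequality. For small $\theta$, let $x_*$ be the first $x$ at which it reaches $c_1\epsilon$. Equations \eqref{budget} and \eqref{Dlower} give
\begin{equation}
x_*\le C\theta\epsilon^{3/2}.
\label{xstar}
\end{equation}

It remains to bound the speed at which $w$ changes with $x$. Let $P_\epsilon(t)$ be the Poisson kernel at the point $t_1+\ii\epsilon$. For $\tau\in B_\epsilon$,
\begin{equation}
|\partial_xw(x,\tau)|=2\Big|\int\frac{q(x,t)\,dt}{(t-\tau)^2}\Big|\le\frac C\epsilon\int P_\epsilon\,q\,dt
\le\frac C\epsilon\Big[\int P_\epsilon\,r\,dt+\Big(\frac{R(x)}\epsilon\Big)^{1/3}\Big].
\label{speed}
\end{equation}
In the last step we used $|q-r|^3\le C\mathcal R$, which follows from \eqref{Rdef}.

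To estimate the remaining integral, we introduce the subharmonic function
\begin{equation*}
\Xi(w)=\frac1\epsilon\int_\epsilon^{2\epsilon}\im\sqrt{w-y}\;dy .
\end{equation*}
Since $\im\sqrt w$ is nonincreasing in $\re w$, we have $\Xi(w)\ge\pi r$. The Laplacian of $\im\sqrt w$ is $y^{-1/2}dy$ on the positive axis. So $\Delta\Xi$ is supported on $[\epsilon,\infty)$ and has density at most $2\epsilon^{-1/2}$. Comparison with \eqref{riesz} gives $\Delta\Xi\le C\epsilon^{-1}\Delta\Theta$.

We now average the Riesz representation of $\Xi\circ w(x,\cdot)$ over base points in $B_\epsilon$. For $x\le x_*$ we have $\Xi\circ w\le C\sqrt\epsilon$ on $B_\epsilon$. The averaged Green function at a point $\tau'$ is at most $C\im\tau'/\epsilon$. Using \eqref{Dpos}, we obtain
\begin{equation*}
\int P_\epsilon\,r\,dt\le C\sqrt\epsilon+\frac{C\,D(x)}{\epsilon^2}\qquad(x\le x_*).
\end{equation*}

Finally we integrate \eqref{speed} from $0$ to $x_*$. By \eqref{budget}, \eqref{xstar} and H\"older's inequality,
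\begin{equation*}
c_1\epsilon-C\sqrt\theta\,\epsilon\le\frac C\epsilon\Big[x_*\sqrt\epsilon+\theta\epsilon^2+x_*^{2/3}(\theta\epsilon^3)^{1/3}\Big]\le C\theta\epsilon .
\end{equation*}
Thus $\theta$ is bounded below independently of $\epsilon$. This proves the lower bound in \eqref{fourth}.

\begin{thebibliography}{99}
\bibitem{MFT} L. Bertini, A. De Sole, D. Gabrielli, G. Jona-Lasinio, and C. Landim, Macroscopic fluctuation theory, Rev. Mod. Phys. \textbf{87}, 593 (2015).
\bibitem{DG} B. Derrida and A. Gerschenfeld, Current fluctuations in one dimensional diffusive systems with a step initial density profile, J. Stat. Phys. \textbf{137}, 978 (2009).
\bibitem{MMS} K. Mallick, H. Moriya, and T. Sasamoto, Exact solution of the macroscopic fluctuation theory for the symmetric exclusion process, Phys. Rev. Lett. \textbf{129}, 040601 (2022).
\bibitem{BD} T. Bodineau and B. Derrida, Distribution of current in nonequilibrium diffusive systems and phase transitions, Phys. Rev. E \textbf{72}, 066110 (2005).
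\bibitem{CSJS} S. Chowdhury, K. Sharma, S. Jangid, and T. Sadhu, Macroscopic fluctuation theory for the multi-time statistics of current in non-stationary diffusive systems, arXiv:2608.12119.
\bibitem{Dyson} F. J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix, J. Math. Phys. \textbf{3}, 1191 (1962).
\bibitem{Spohn87} H. Spohn, Tracer dynamics in Dyson's model of interacting Brownian particles, J. Stat. Phys. \textbf{47}, 669 (1987).
\bibitem{Spohn98} H. Spohn, Dyson's model of interacting Brownian motions at arbitrary coupling strength, Markov Process. Relat. Fields \textbf{4}, 649 (1998).
\bibitem{OS} H. Osada and K. Suzuki, The singular Gaussian scaling limit for a tagged particle in the infinite-dimensional Dyson model at $\beta=2$, arXiv:2611.08365.
\bibitem{DKM} R. Dandekar, P. L. Krapivsky, and K. Mallick, Current fluctuations in the Dyson gas, arXiv:2409.06881.
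\bibitem{Matytsin} A. Matytsin, On the large-$N$ limit of the Itzykson--Zuber integral, Nucl. Phys. B \textbf{411}, 805 (1994).
\bibitem{GZ} A. Guionnet and O. Zeitouni, Large deviations asymptotics for spherical integrals, J. Funct. Anal. \textbf{188}, 461 (2002).
\bibitem{G04} A. Guionnet, First order asymptotics of matrix integrals; a rigorous approach towards the understanding of matrix models, Commun. Math. Phys. \textbf{244}, 527 (2004).
\bibitem{GH} A. Guionnet and J. Huang, Large deviations asymptotics of rectangular spherical integral, arXiv:2106.07146.
\bibitem{HV} D. Holcomb and B. Valk\'o, Large deviations for the Sine$_\beta$ and Sch$_\tau$ processes, arXiv:1311.2981.
\bibitem{GW} D. J. Gross and E. Witten, Possible third-order phase transition in the large-$N$ lattice gauge theory, Phys. Rev. D \textbf{21}, 446 (1980).
\bibitem{PPGA} J. S. Pallister, S. H. Pickering, D. M. Gangardt, and A. G. Abanov, Phase transitions in full counting statistics of free fermions and directed polymers, preprint (2024).
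\bibitem{ILL} D. A. Ivanov, H. W. Lee, and L. S. Levitov, Coherent states of alternating current, Phys. Rev. B \textbf{56}, 6839 (1997).
\bibitem{CL} E. C\'epa and D. L\'epingle, Brownian particles with electrostatic repulsion on the circle: Dyson's model for unitary random matrices revisited, ESAIM Probab. Stat. \textbf{5}, 203 (2001).
\bibitem{ASZ} L. Ambrosio, G. Savar\'e, and L. Zambotti, Existence and stability for Fokker--Planck equations with log-concave reference measure, Probab. Theory Relat. Fields \textbf{145}, 517 (2009).
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. (Springer, New York, 1998).
\bibitem{Biane} P. Biane, On the free convolution with a semi-circular distribution, Indiana Univ. Math. J. \textbf{46}, 705 (1997).
\bibitem{LZ} T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Ast\'erisque \textbf{157--158}, 249 (1988).
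\bibitem{Rock} R. T. Rockafellar, Integrals which are convex functionals, II, Pacific J. Math. \textbf{39}, 439 (1971).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J. Funct. Anal. \textbf{22}, 366 (1976).
\end{thebibliography}

\end{document}
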